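\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Berman Condition for Testing Multiple Largest Roots\\ in Gaussian Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Ch\'etelat, Narayanan and Wells test $m$ multivariate hypotheses at once through the maximum of $m$ independent greatest root statistics. We determine how far independence can be relaxed. Let the $m$ batches be jointly Gaussian measurements on the same subjects, each of dimension $p$, with $p$ comparable to the degrees of freedom $n_1,n_2$ and $p/n_1$ bounded away from one. Suppose that the mean squared canonical correlation between any two batches is at most $1-\delta$. At the critical value computed under independence, the size of the test then differs from a fixed level $\alpha$ by at most a constant times $\{\log m/(p\delta^3)\}^{2/3}$. We prove a matching lower bound, truncated at a constant, for equicorrelated batches when $\delta$ and $(\log m)/p$ are small. Hence, for $\log m=o(p)$, the calibration is asymptotically exact for all such arrays if and only if $p\delta^3/\log m\to\infty$. In particular, the Gumbel limit can survive even though all correlations between batches tend to one.

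\smallskip
\noindent AMS 2020 subject classifications: 60B20, 60G70, 62E20, 62H15.

\noindent Key words and phrases: Berman condition, greatest root statistic, Gumbel distribution, Jacobi ensemble, MANOVA, multiple testing, noise sensitivity, union-intersection test
\end{abstract}

\section{Introduction}

Let $A\sim W_p(\Sigma,n_1)$ and $B\sim W_p(\Sigma,n_2)$ be independent Wishart matrices. The largest eigenvalue $\theta$ of $(A+B)^{-1}B$ is Roy's greatest root, which is used in MANOVA and in the comparison of covariance matrices. \citet{Johnstone} showed that it has Tracy--Widom fluctuations when $p,n_1,n_2$ grow proportionally. \citet{CNW} considered $m$ independent batches with greatest roots $\theta_1,\dots,\theta_m$. They proved that $\max_k\theta_k$ has a Gumbel limit when $m\to\infty$ with $m=O(p^{2/3})$, and obtained from it a test of the global null hypothesis.

That paper ends by proposing the test for the faces of a data array, as in repeated measures or space-time data. Such faces are observed on the same subjects and are usually strongly correlated. We ask how much correlation the test can bear. We measure the separation of two faces by one minus their mean squared canonical correlation, and we assume that every pair is separated by at least $\delta$. No stationarity, sparsity or decay is imposed. For Gaussian data in the proportional regime \eqref{regime}, Theorem \ref{main} shows that the largest possible error in the size of the test has the exact order
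\begin{equation}\label{order}
\min\Big\{1,\Big(\frac{\log m}{p\delta^3}\Big)^{2/3}\Big\}.
\end{equation}
The upper bound holds for all $m\ge2$ and $0<\delta\le1$. The lower bound holds when $\delta$ and $(\log m)/p$ are below a constant, and is attained by equicorrelated faces.

For a stationary Gaussian sequence, the classical condition of \citet{Berman} is that the correlation at lag $m$ be $o(1/\log m)$; see also \citet{LLR}. Similarly, $m$ normal variables with common correlation $\rho\ge0$ have the extreme value limit of independent ones only if $\rho\log m\to0$. Greatest roots tolerate far more. In the range above, their condition is $1-\rho\gg(\log m/p)^{1/3}$.

The closest results in random matrix theory concern two coupled matrices. The relevant scale for the minors of the Gaussian unitary ensemble was found by \citet{FN}, and the threshold at which resampling decorrelates a top eigenvector by \citet{BLZ}. \citet{BaoA} proved that the top eigenvalues of Wigner minors of sizes $N$ and $N-d$ are asymptotically independent when $N^{2/3+\epsilon}\le d\le N^{1-\epsilon}$. In the same range, \citet[Proposition 2.2]{BaoB} showed that tail events of polynomially small probability factorize up to a factor $1+O(N^{-c})$, with an unspecified $c>0$. The last three papers allow non-Gaussian entries, and we do not. For the Gaussian greatest root we obtain the threshold without the loss $N^{\epsilon}$ and the exact order of the error. We also reach probabilities as small as $\exp(-cp\delta^3)$, and treat as many as $\exp(cp\delta^3)$ matrices with arbitrary cross-covariances. For limiting edge processes, covariance decay was studied by \citet{Widom}, and a Gumbel law for the maximum of the Airy$_1$ process was recently proved by \citet{ChenPu}.

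Our proof uses the interpolation idea behind Berman's comparison lemma. It also uses the link between eigenvalue covariances and eigenvector overlaps that is developed in \citet{Chatterjee}. The main new ingredient is Lemma \ref{overlap}, an identity for the overlap of the top eigenvectors at two times of a Brownian motion, given that both roots are near a prescribed level. It follows from anticommutation relations between three operators, and it keeps its relative accuracy far into the tail. Section \ref{setup} sets up the notation, Section \ref{mainsec} states and proves the theorem, and Section \ref{examples} gives two applications.

\section{The Greatest Root on the Grassmannian}\label{setup}

Put $N=n_1+n_2$. We assume throughout that, for a fixed $\eta>0$,
\begin{equation}\label{regime}
\min(p,\;n_2,\;n_1-p)\ge\eta N .
\end{equation}
Let $(X_1,\dots,X_m)$ be an $N\times mp$ matrix with independent $N_{mp}(0,\Sigma)$ rows, each face $X_k$ being $N\times p$. The diagonal blocks $\Sigma_{kk}$ are invertible, but $\Sigma$ may be singular. Let $A_k$ and $B_k$ be the cross-product matrices of the first $n_1$ and the last $n_2$ rows of $X_k$, and let $\theta_k$ be the largest eigenvalue of $(A_k+B_k)^{-1}B_k$. The \emph{separation} of faces $k$ and $l$ is
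\[
\delta_{kl}=1-\frac1p\tr\big(\Sigma_{kk}^{-1}\Sigma_{kl}\Sigma_{ll}^{-1}\Sigma_{lk}\big)\in[0,1].
\]
The letters $c,C$ denote positive constants that depend only on $\eta$ and, once it appears, on the level $\alpha$.

Let $U=\operatorname{diag}(-I_{n_1},I_{n_2})$. For a $p$-dimensional subspace $V\subset\mathbb R^N$ with orthogonal projection $\Pi$, set
\[
\xi(V)=\max\{v^TUv:\ v\in V,\ |v|=1\}.
\]
The column space $V_k$ of $X_k$ is uniformly distributed, and $2\theta_k-1=\xi(V_k)$. For almost every $V$ the maximizer $v$ is unique up to sign, and
\begin{equation}\label{eigen}
\Pi v=v,\qquad \Pi(U-\xi)v=0 .
\end{equation}
Define
\[
a=1-\frac{2p}N,\qquad b=\frac{2n_2}N-1,\qquad \sigma^2=(1-a^2)(1-b^2),\qquad x_+=ab+\sigma ,
\]
and $D(x)=(x-ab)^2-\sigma^2$. The point $x_+$ is the upper edge of the spectrum. Since $D(1)=(a-b)^2$ and $a-b\ge2\eta$, condition \eqref{regime} gives $\sigma\ge c$ and $|x_+|\le1-c$.

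Expectations and $L^2$ norms of functions of $V$ refer to the uniform law. For matrix-valued functions, $\ip{G}{\tilde G}=\E\tr G^T\tilde G$. A function $u$ on $[-1,1]$ is identified with $u\circ\xi$. Let $\Omega_{ij}=e_ie_j^T-e_je_i^T$, and put
\[
L_{ij}\varphi(V)=\frac{d}{ds}\varphi(e^{s\Omega_{ij}}V)\Big|_{s=0},\qquad
\cH=-\frac1{2N}\sum_{i<j}L_{ij}^2,\qquad T_\tau=e^{-\tau\cH}.
\]
Then $T_\tau$ is the semigroup of Brownian motion on the Grassmannian, and it commutes with rotations. We use the classical decomposition of $L^2$ \citep{JC,Grinberg}. This space is the sum of pairwise inequivalent irreducible $O(N)$-modules $\cP_\mu$ with highest weights $2\mu$, where $\mu$ runs over the partitions with at most $\min(p,N-p)$ parts. On $\cP_\mu$ the operator $\cH$ equals
\begin{equation}\label{casimir}
\lambda_\mu=\frac1N\sum_i\mu_i(N+2\mu_i-2i).
\end{equation}
In particular $\lambda_\mu\ge1$ for $\mu\ne\emptyset$, and $\lambda_\mu\le3|\mu|$ for $|\mu|\le p$.

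For a bounded function $h$ on $[-1,1]$, define the matrix-valued function
\[
\Psi_\tau[h]=T_\tau\big(h(\xi)\,vv^T\big).
\]
If $V,\tilde V$ are the positions of a stationary Brownian motion at times $0$ and $2\tau$, then $\|\Psi_\tau[h]\|^2=\E\,h(\xi)h(\tilde\xi)(v^T\tilde v)^2$. Consequently
\begin{equation}\label{mono}
|h|\le g\quad\Longrightarrow\quad\|\Psi_\tau[h]\|\le\|\Psi_\tau[g]\|\ \text{ and }\ \|T_\tau h\|\le\|T_\tau g\| .
\end{equation}
All these norms are nonincreasing in $\tau$. First order perturbation theory gives $(L_{ij}\xi)_{ij}=2[U,vv^T]$. Hence, for Lipschitz $u$,
\begin{equation}\label{grad}
(L_{ij}T_su)_{ij}=2\big[U,\Psi_s[u']\big],\qquad
-\frac d{ds}\|T_su\|^2=\frac2N\big\|[U,\Psi_s[u']]\big\|^2 .
\end{equation}

\section{Main Result}\label{mainsec}

Fix $\alpha\in(0,1)$. Let $c_\alpha$ be the exact critical value for independent faces, so that $\Pb(\theta_1\le c_\alpha)^m=1-\alpha$.

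\begin{thm}\label{main}
Assume \eqref{regime}. Let $m\ge2$ and $0<\delta\le1$, and put $\Lambda=\log m/(p\delta^3)$. There are constants $c,C>0$, depending only on $\eta$ and $\alpha$, for which the following hold.
\begin{enumerate}
\item[(i)] If $\delta_{kl}\ge\delta$ for all $k\ne l$, then
\[
\Big|\Pb\big(\max_{k\le m}\theta_k>c_\alpha\big)-\alpha\Big|\le C\Lambda^{2/3}.
\]
If in addition $\Lambda\le c$, then for all $k\neq l$,
\[
1\le\frac{\Pb(\theta_k>c_\alpha,\ \theta_l>c_\alpha)}{\Pb(\theta_k>c_\alpha)\,\Pb(\theta_l>c_\alpha)}\le1+C\Lambda^{2/3}.
\]
\item[(ii)] Let $\Sigma_{kk}=I_p$ and $\Sigma_{kl}=\sqrt{1-\delta}\,I_p$ for $k\ne l$, so that $\delta_{kl}=\delta$. If $\delta\le c$ and $\log m\le cp$, then
\[
\Pb\big(\max_{k\le m}\theta_k>c_\alpha\big)\le\alpha-c\min\{1,\Lambda^{2/3}\}.
\]
\end{enumerate}
\end{thm}

By adjusting the constants we may assume that $N$ is large. The proof needs six lemmas. The first two establish the overlap identity, and the third turns it into variance bounds. The fourth describes the law of a single root. The last two pass from Brownian motion to the array.

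On $N\times N$ matrix-valued functions $G$ of $V$, let $U$ and $S=2\Pi-I$ act by left multiplication. Define the symmetric operators
\[
(JG)_{il}=-\frac1N\sum_jL_{ij}G_{jl},\qquad R=2J-1 .
\]
Both commute with $\cH$. Call $G$ \emph{equivariant} if $G(OV)=OG(V)O^T$ for every orthogonal $O$ that commutes with $U$. Each $\Psi_\tau[h]$ is symmetric and equivariant. Part (b) below is an approximate form of the polynomial identities of \citet{BG} for matrices of generators.

\begin{lem}\label{algebra}
\emph{(a)} $RS+SR=2a$, and $\cH-J$ commutes with $S$.

\emph{(b)} On the eigenspace $\{\cH=\lambda\}$ we have $\|R\|\le3+4\sqrt{\lambda/N}$. If $\lambda\le N$, then also $\|R^2-1\|\le24(\lambda+1)/N$ there.

\emph{(c)} If $G$ is smooth, symmetric and equivariant, then
\[
(RU+UR)G=2bG-\frac2N\big\{\tr(UG)\,I+\tr(G)\,U\big\}+G_1,\qquad\|G_1\|\le\frac8N\|G\| .
\]
\end{lem}

\begin{proof}
For a matrix $G$ and an index set $\mathcal S$ containing $i$, direct multiplication gives
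\begin{equation}\label{contract}
\sum_{j\in\mathcal S}[\Omega_{ij},G]_{jl}=(1-|\mathcal S|)G_{il}-G_{li}1_{\{l\in\mathcal S\}}+1_{\{i=l\}}\sum_{j\in\mathcal S}G_{jj}.
\end{equation}

(a) Since $L_{ij}\Pi=[\Omega_{ij},\Pi]$, formula \eqref{contract} gives $\sum_jL_{ij}\Pi_{jl}=(pI-N\Pi)_{il}$. For scalar $\varphi$, the matrix $L\varphi=(L_{ij}\varphi)$ satisfies $\Pi(L\varphi)+(L\varphi)\Pi=L\varphi$, because rotations that commute with $\Pi$ fix $V$. The product rule now yields
\[
J\Pi=\Pi-p/N+J-\Pi J,
\]
which is the first assertion. Each operator $G\mapsto L_{ij}G-\Omega_{ij}G$ commutes with multiplication by $\Pi$. Hence so does
\[
-\frac1{2N}\sum_{i<j}(L_{ij}-\Omega_{ij})^2=\cH-J+\frac{N-1}{2N}.
\]

(b) We have $\sum_j[L_{ij},L_{jk}]=-(N-2)L_{ik}$. Writing $G_k$ for the $k$th row of $G$, it follows that
\[
\ip{\tilde G}{\{J^2-(1-2/N)J\}G}=-\frac1{N^2}\sum_{i,j,k}\ip{L_{jk}\tilde G_i}{L_{ij}G_k}.
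\]
On the eigenspace, $\sum_{i,j}\|L_{ij}G\|^2=4N\lambda\|G\|^2$. The Cauchy--Schwarz inequality therefore gives $\|J^2-(1-2/N)J\|\le4\lambda/N$, and so $\|J\|\le1+2\sqrt{\lambda/N}$. Both claims follow, since $R^2-1=4(J^2-J)$.

(c) Let $P_\pm=(I\pm U)/2$. Then $RU+UR=4(P_+JP_+-P_-JP_-)-2U$. If $i,j$ lie in the same block of $U$, equivariance gives $L_{ij}G=[\Omega_{ij},G]$. By \eqref{contract},
\[
N\,P_\pm JP_\pm G=(\tr P_\pm-1)P_\pm G+P_\pm GP_\pm-\tr(P_\pm G)P_\pm .
\]
Substitution gives the claim, with $G_1=4N^{-1}(P_+GP_+-P_-GP_--UG)$.
\end{proof}

\begin{lem}\label{overlap}
Let $N^{-1/3}\le\eps\le\tau\le1$ and $x\in[-1,1]$. Let $h$ be bounded and vanish outside $[x-\eps^2,x+\eps^2]$. Put $\kappa=\tanh\tau$ and $r_\pm=(a\pm\kappa)/(1\pm a\kappa)$. Then
\begin{equation}\label{identity}
\kappa\,\frac{\sigma^2-(1-\kappa^2)(x-ab)^2}{1-a^2\kappa^2}\,\|\Psi_\tau[h]\|^2
=\frac{1-x^2-2\kappa x(b-xr_+)}{N}\,\|T_\tau h\|^2+O(\Delta),
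\end{equation}
where
\[
\Delta=\tau\eps^2\big\|\Psi_\tau[|h|]\big\|^2+\frac{\eps^2}N\big\|T_\tau|h|\big\|^2+\frac1Ne^{-N\eps^2\tau}\|h\|^2 .
\]
\end{lem}

\begin{proof}
Say that $G=T_\tau\Phi$ has \emph{type} $\pm$ if $S\Phi=\pm\Phi$. By Lemma \ref{algebra}, the smoothing operator $e^{\tau R}T_{2\tau}=e^{-\tau}e^{-2\tau(\cH-J)}$ commutes with $R$ and $S$. Together with $RS+SR=2a$, this gives the exact relations
\begin{equation}\label{exact}
\begin{aligned}
\ip{\tilde G}{e^{\tau R}(R\mp a)G}&=0&&\text{if $G$ and $\tilde G$ both have type $\pm$},\\
\ip{\tilde G}{e^{\tau R}G}&=0&&\text{if they have opposite types}.
\end{aligned}
\end{equation}

We first linearize these in $R$. Let $\omega(r)$ be either $e^{\tau r}-\cosh\tau-r\sinh\tau$ or $re^{\tau r}-r\cosh\tau-\sinh\tau$. Then $\omega(\pm1)=0$, and $|\omega'|\le C\tau$ on $[-7,7]$. By Lemma \ref{algebra}(b), the norm of $\omega(R)$ on $\{\cH=\lambda\}$ is at most $C\tau(\lambda+1)/N$ for $\lambda\le N$, and at most $C(\lambda/N)e^{7\tau\lambda/N}$ for $\lambda>N$. For $\lambda\le N\eps^2$ this norm is $O(\tau\eps^2)$. Its product with $e^{-2\tau\lambda}$ is $O(N^{-1}e^{-N\eps^2\tau})$ for $N\eps^2<\lambda\le N$. For $\lambda>N$ the product is $O(N^{-1}e^{-N\tau})$, because $\tau\lambda\ge\lambda^{2/3}$ there. Thus, for $G=T_\tau\Phi$ and $\tilde G=T_\tau\tilde\Phi$,
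\begin{equation}\label{linear}
|\ip{\tilde G}{\omega(R)G}|\le C\tau\eps^2\|\tilde G\|\|G\|+CN^{-1}e^{-N\eps^2\tau}\|\tilde\Phi\|\|\Phi\| .
\end{equation}
Splitting only at $\lambda=N$ gives, for later use,
\begin{equation}\label{crude}
|\ip{\tilde G}{(e^{\tau R}-1)G}|\le C\tau\|\tilde G\|\|G\|+Ce^{-N\tau}\|\tilde\Phi\|\|\Phi\| .
\end{equation}

For $j=0,1,2$ put $\Psi_j=\Psi_\tau[(\xi-x)^jh]$ and $\varphi_j=T_\tau((\xi-x)^jh)$. For $j=0,1$ put $\Theta_j=(U-x)\Psi_j-\Psi_{j+1}$. By \eqref{eigen}, $\Psi_j$ has type $+$ and $\Theta_j$ has type $-$. By \eqref{mono},
\[
\|\Psi_j\|\le\eps^{2j}\|\Psi_\tau[|h|]\|,\qquad\|\Theta_j\|\le3\eps^{2j}\|\Psi_\tau[|h|]\|,\qquad\|\varphi_j\|\le\eps^{2j}\|T_\tau|h|\| .
\]
Moreover $\tr\Psi_j=\varphi_j$ and $\tr U\Psi_j=x\varphi_j+\varphi_{j+1}$. From \eqref{exact} and \eqref{linear},
\begin{equation}\label{three}
\ip{\Psi_i}{(R-r_-)\Psi_j},\quad\ip{\Theta_i}{(R+r_+)\Theta_j},\quad\ip{\Psi_i}{(1+\kappa R)\Theta_j}\quad\text{are all }O(\eps^{2i+2j}\Delta).
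\end{equation}

Write $\approx$ for equality up to $O(\Delta)$, and note that $\eps^4$ and $1/N$ are both at most $\tau\eps^2$. Set
\[
W=(U-x)\Psi_0=\Theta_0+\Psi_1,\quad M_0=\|\Psi_0\|^2,\quad M_1=\ip{\Psi_1}{\Psi_0},\quad d=\ip{W}{\Psi_0},\quad g=\|\varphi_0\|^2/N .
\]
We compute $\ip W{(R+r_+)W}$ in two ways.

Since $U^2=1$, we have $\|W\|^2=(1-x^2)M_0-2xd$ and
\[
(U-x)R(U-x)=(U-x)(RU+UR)-(1-x^2)R .
\]
Also $\tr W=\varphi_1$ and $\tr UW=(1-x^2)\varphi_0-x\varphi_1$. Lemma \ref{algebra}(c) and \eqref{three} therefore give
\begin{equation}\label{way1}
\ip W{(R+r_+)W}\approx(1-x^2)(r_+-r_-)M_0+2(b-xr_+)d-2(1-x^2)g .
\end{equation}

For the second computation, apply the last relation in \eqref{three} with $(i,j)=(1,0)$ and $(0,1)$. Use the first relation to bound the terms $\ip{\Psi_1}{(1+\kappa R)\Psi_1}$ and $\ip{\Psi_0}{(1+\kappa R)\Psi_2}$. This shows that
\begin{equation}\label{two}
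\ip{\Psi_1}{(1+\kappa R)(U-x)\Psi_0}=O(\tau\Delta),\qquad\ip{\Psi_1}{(U-x)(1+\kappa R)\Psi_0}=O(\tau\Delta),
\end{equation}
because $\eps^4\le\tau^2\eps^2$. Subtracting and dividing by $\kappa$, we get $\ip{\Psi_1}{(RU-UR)\Psi_0}\approx0$. Lemma \ref{algebra}(c) then gives $\ip{\Psi_1}{RW}\approx(b-xr_-)M_1$. As $\kappa M_1\approx0$, the first part of \eqref{two} gives $\ip{\Psi_1}{W}\approx0$. Hence, by \eqref{three},
\begin{equation}\label{way2}
\begin{aligned}
\ip W{(R+r_+)W}&=\ip{\Theta_0}{(R+r_+)\Theta_0}+2\ip{\Psi_1}{(R+r_+)W}-\ip{\Psi_1}{(R+r_+)\Psi_1}\\
&\approx2(b-xr_-)M_1\approx2(b-xr_+)M_1 .
\end{aligned}
\end{equation}

It remains to find $d$. The last relation in \eqref{three} with $i=j=0$ reads $d+\kappa\ip{\Psi_0}{RW}\approx M_1$. Lemma \ref{algebra}(c) gives $\ip{\Psi_0}{RW}\approx(b-xr_-)M_0-2xg$. Substitute the resulting value of $d$ in \eqref{way1} and compare with \eqref{way2}. The terms in $M_1$ cancel, leaving
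\[
\big\{\tfrac12(1-x^2)(r_+-r_-)-\kappa(b-xr_+)(b-xr_-)\big\}M_0\approx\{1-x^2-2\kappa x(b-xr_+)\}\,g .
\]
This is \eqref{identity}, in view of the elementary identities
\[
r_+-r_-=\frac{2\kappa(1-a^2)}{1-a^2\kappa^2},\qquad b-xr_\pm=\frac{b-ax\mp\kappa(x-ab)}{1\pm a\kappa},
\]
and $(1-x^2)(1-a^2)-(b-ax)^2=\sigma^2-(x-ab)^2$.
\end{proof}

From now on $\eps\ge N^{-1/3}$ and $\cI=[x_+-\eps^2,\,x_++\eps^2]$.

\begin{lem}\label{variance}
There are constants $K_0\geq1$ and $\tau_0>0$ with the following property. If $K_0\eps\le\tau\le\tau_0$, and $u$ is Lipschitz with $u'=0$ outside $\cI$, then
\begin{equation}\label{Va}
\Var(T_\tau u)\le\frac C{(N\tau)^2}\Big\{\|T_\tau u'\|^2+\frac{\eps^2}{\tau^2}\big\|T_\tau|u'|\big\|^2+e^{-N\eps^2\tau}\|u'\|^2\Big\}.
\end{equation}
If also $u'\ge0$, then
\begin{align}
\Var(T_\tau u)&\ge\frac\tau N\Big\{c\|\Psi_{2\tau}[u']\|^2-Ce^{-N\tau}\|u'\|^2\Big\},\label{Vb}\\
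\Var(T_\tau u)&\ge\frac1{(N\tau)^2}\Big\{c(\E u')^2-Ce^{-N\eps^2\tau}\|u'\|^2\Big\}.\label{Vc}
\end{align}
\end{lem}

\begin{proof}
Apply Lemma \ref{overlap} with $x=x_+$ at a time $s\in[\tau,2\tau_0]$. The coefficient on the left of \eqref{identity} is of order $s^3$. The one on the right is of order $1/N$ if $\tau_0$ is small. For $h\ge0$ supported in $\cI$, the first two terms of $\Delta$ can be absorbed if $K_0$ is large. Thus
\begin{equation}\label{twosided}
c\|T_sh\|^2-Ce^{-N\eps^2s}\|h\|^2\le Ns^3\|\Psi_s[h]\|^2\le C\|T_sh\|^2+Ce^{-N\eps^2s}\|h\|^2 .
\end{equation}
Now take $h=u'$ in \eqref{identity}, and bound $\Delta$ by \eqref{twosided} for $|u'|$. It follows that $Ns^3\|\Psi_s[u']\|^2$ is at most $C$ times the expression in braces in \eqref{Va}. By \eqref{grad} and the spectral gap in \eqref{casimir},
\[
\Var(T_\tau u)\le\frac8N\int_\tau^{\tau_0}\|\Psi_s[u']\|^2ds+\frac8N\|\Psi_{\tau_0}[u']\|^2 .
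\]
This proves \eqref{Va}.

Next let $h=u'\ge0$, and use the notation of the proof of Lemma \ref{overlap} at a time $s\in[\tau,2\tau]$. Both $G=\Psi_0$ and $G=\Psi_0U$ have type $+$, so $\ip G{e^{sR}\Theta_0}=0$. By \eqref{crude},
\[
\ip G{(U-x_+)\Psi_0}=O(\Delta'),\qquad\Delta'=sM_0+e^{-Ns}\|h\|^2 .
\]
Since $\Psi_0$ is symmetric, $\ip{\Psi_0U}{\Psi_0}=\ip{\Psi_0}{U\Psi_0}$. The two relations thus give $\ip{\Psi_0U}{U\Psi_0}=x_+^2M_0+O(\Delta')$, and so
\[
\|[U,\Psi_0]\|^2=2(1-x_+^2)M_0+O(\Delta').
\]
For small $\tau_0$, integrating \eqref{grad} over $[\tau,2\tau]$ proves \eqref{Vb}. Finally, \eqref{Vc} follows from \eqref{Vb}, \eqref{twosided} and $\|T_sh\|\ge\E h$, since $N\tau^3e^{-N\tau}\le Ce^{-N\eps^2\tau}$.
\end{proof}

Let $f$ and $F$ be the density and the distribution function of $\xi$, and let $\bar F=1-F$. Parts (a) and (b) of the next lemma are Jacobi versions of the small deviation bounds of \citet{LR}. Part (d) is a standard use of log-concavity; compare \citet{BK}.

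\begin{lem}\label{oneroot}
\emph{(a)} $\bar F(x_++y)\le C\exp(-cNy^{3/2})$ for $y\ge0$.

\emph{(b)} $F(x_+-y)\le C\exp(-cN^2y^3)$ for $y\ge0$.

\emph{(c)} There is a constant $C_0\ge1$ such that $f\le C_0N\eps\bar F$ on $\cI$ whenever $\eps\le c$.

\emph{(d)} The function $\phi\mapsto-\log\bar F(-\cos\phi)$ is convex on $(0,\pi)$.
\end{lem}

\begin{proof}
(a) We may assume that $CN^{-2/3}\le y\le1-x_+$. Apply Lemma \ref{overlap} with $x=x_++y$ and $\eps=\tau=c_1\sqrt y$, where $c_1$ is small. Let $h$ be the indicator of $[x-\tau^2,x+\tau^2]$. The coefficient on the left of \eqref{identity} is at most $-c\tau y$, which dominates the factor $\tau^3=c_1^2\tau y$ in $\Delta$. The numerator on the right equals
\[
1-x^2+2\tau x(ax-b)+O(\tau^2).
\]
Since $x(ax-b)\ge2\eta-3(1-x)$, this is at least $c(1-x+\tau)$, even after the second term of $\Delta$ is absorbed. That quantity is bounded below, because $(1-x)+y=1-x_+\ge c$. Hence
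\[
(\E h)^2\le\|T_\tau h\|^2\le Ce^{-N\tau^3}\E h .
\]
Summing the resulting bound on $\E h$ over the points $y(1+c_1^2)^j$, $j\ge0$, proves (a).

(b), (c) Put $n=\min(p,n_2)$, $d_1=n_1-p$ and $d_2=|n_2-p|$, so that $2n+d_1+d_2=N$. By \citet[equations (2) and (7)]{Johnstone}, $\xi$ is the largest of $n$ points $1>x_1>\dots>x_n>-1$ with density proportional to
\begin{equation}\label{jacobi}
\prod_i(1-x_i)^{(d_1-1)/2}(1+x_i)^{(d_2-1)/2}\prod_{i<j}(x_i-x_j).
\end{equation}
We use a loop equation, as in \citet{Johansson}, for the conditional law given $x_1=t$. Write $\E_t$ for its expectation. For $t\le z<1$ put
\[
\ell(z)=\frac{d_1-d_2+(d_1+d_2-2)z}2,\qquad s(z)=\sum_{j\ge2}\frac1{z-x_j},\qquad Y(z)=\ell(z)-(1-z^2)\E_ts(z).
\]
Differentiating the marginal of \eqref{jacobi} gives $Y(t)=-(1-t^2)f'(t)/f(t)$.

Fix $z>t$. Integrate by parts in each $x_j$, $j\ge2$, against the function
\[
\frac{1-x_j^2}{z-x_j}=\frac{1-z^2}{z-x_j}+z+x_j ,
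\]
and sum over $j$. There are no boundary terms. After multiplying by $2(1-z^2)$ we obtain
\begin{multline*}
\E_t\{\ell(z)-(1-z^2)s(z)\}^2+\E_t\sum_{j\ge2}\frac{(1-z^2)^2}{(z-x_j)^2}\\
=\ell(z)^2-(1-z^2)(n-1)(N-n-2)+2(1-z^2)\Upsilon,
\end{multline*}
where $\Upsilon=\E_t\sum_{j\ge2}(1-x_j^2)/\{(z-x_j)(t-x_j)\}\ge0$. The first two terms on the right add up to $N^2D(z)/4+O(N)$. Partial fractions give $Y(z)-Y(t)=(z-t)(\Upsilon+N/2-2)$. By Jensen's inequality, therefore,
\begin{equation}\label{loop}
Y(t)\le Y(z),\qquad Y(z)^2\le\frac{N^2}4D(z)+CN+2\,\frac{Y(z)-Y(t)}{z-t}.
\end{equation}

For (b), take $t=x_+-y>-1$ and $z=x_+-\sigma y/2$. Then $D(z)\le-\sigma^2y/2$ and $z-t\ge y/2$. Completing the square in $Y(z)$ gives
\[
-\frac{2Y(t)}{z-t}\ge cN^2y-CN-\frac4{y^2}.
\]
So $(f'/f)(x_+-y)\ge cN^2y^2$ for $y\ge CN^{-2/3}$. For $y\ge2CN^{-2/3}$ and $t\le x_+-y$ it follows that $f(t)\le e^{-cN^2y^3}f(t+y/2)$. Integrating over $t$ proves (b).

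For (c), take $|t-x_+|\le2\eps^2$ and $z=t+\eps^2$. If $Y(t)\ge0$, then \eqref{loop} gives $Y(z)^2\le CN^2\eps^2+2Y(z)/\eps^2$. Since $\eps^{-2}\le N\eps$, we get $Y(t)\le CN\eps$. Thus $f'/f\ge-CN\eps$ on this range. Integrating $f$ over $[t,t+1/(N\eps)]$ for $t\in\cI$ proves (c).

(d) In the variables $x_i=-\cos\phi_i$, the density \eqref{jacobi} becomes proportional to
\[
\prod_i\cos^{d_1}\frac{\phi_i}2\,\sin^{d_2}\frac{\phi_i}2\ \prod_{i<j}\sin\frac{\phi_i+\phi_j}2\,\sin\frac{\phi_i-\phi_j}2 .
\]
This is log-concave on the convex set $\pi>\phi_1>\dots>\phi_n>0$. Marginals of log-concave functions are log-concave \citep{Prekopa}, and (d) follows.
\end{proof}

For two faces $k\neq l$, define the operator $\cK$ by $\ip\varphi{\cK\psi}=\E\,\varphi(V_k)\psi(V_l)$. The next lemma compares it with the heat semigroup. The proof rederives the eigenvalues of the Radon transform between Grassmannians, for which see \citet{Grinberg}.

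\begin{lem}\label{noise}
If $\delta_{kl}\ge\delta$, then $\cK$ is self-adjoint and $0\le\cK\le T_{\delta/12}+e^{-\delta p/4}$ as quadratic forms. For the array of Theorem \ref{main}(ii) with $\delta\le1/2$, we also have $\cK\ge T_{2C_1\delta}$ for a constant $C_1\ge1$.
\end{lem}

\begin{proof}
The law of $(V_k,V_l)$ is invariant under a common rotation. By Schur's lemma, $\cK$ is therefore a scalar $k_\mu$ on each $\cP_\mu$. Invertible changes of variables within a face do not alter its column space. We may thus assume that the $p$ pairs of corresponding columns of $X_k$ and $X_l$ are independent, with standard normal entries and with the canonical correlations $\rho_1,\dots,\rho_p\in[0,1]$ as their correlations.

Take a real $\varphi\in\cP_\mu$ of norm one, and expand $\varphi(V_k)$ in Hermite polynomials of $X_k$. Let $w_{\mathbf n}$ be the squared norm of the part that has degree $\mathbf n_j$ in column $j$, for each $j$. Changing the sign of a column preserves $V_k$, so only even degrees occur. Hence
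\begin{equation}\label{hermite}
0\le k_\mu=\sum_{\mathbf n}w_{\mathbf n}\prod_j\rho_j^{\mathbf n_j}\le\sum_{\mathbf n}w_{\mathbf n}\prod_{j:\,\mathbf n_j>0}\rho_j^2 .
\end{equation}
Keep column $j$ with probability $\rho_j^2$, independently for each $j$. Let $d$ be the number of discarded columns, and let $V'$ be the span of the others. The right side of \eqref{hermite} is the average of $\|\E[\varphi(V_k)\mid V']\|^2$ over this selection. Given the selection, $V'$ is a uniform subspace of $V_k$ of codimension $d$.

To evaluate this norm, put
\[
[n]_\mu=\prod_i\prod_{j=1}^{\mu_i}(n-i+2j-1),\qquad\Delta_\mu(M)=\prod_i(\det M_i)^{\mu_i-\mu_{i+1}},
\]
where $M_i$ is the leading $i\times i$ block of $M$. Let $Z$ have the columns $e_{2j-1}+\sqrt{-1}\,e_{2j}$, one for each part of $\mu$. Then $\varphi_\mu(V)=\Delta_\mu(Z^T\Pi Z)$ is a highest weight vector of $\cP_\mu$, and the formula defines $\varphi_\mu$ on subspaces of every dimension.

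Let $\Pi'$ be a uniform projection of rank $n'$ in $\mathbb R^n$, where $n$ is at least the number of parts of $\mu$. For every matrix $Y$ with $n$ rows and as many columns as $Z$,
\begin{equation}\label{bartlett}
\E\,\Delta_\mu(Y^T\Pi'Y)=\frac{[n']_\mu}{[n]_\mu}\,\Delta_\mu(Y^TY).
\end{equation}
Indeed, for real $Y$ the QR decomposition shows that the two sides are proportional. The constant is found by taking $Y$ Gaussian and using Bartlett's decomposition. Being a polynomial identity, \eqref{bartlett} extends to complex $Y$.

Since $Z^TZ=0$, we have $\varphi_\mu(V^\perp)=(-1)^{|\mu|}\varphi_\mu(V)$. Apply \eqref{bartlett} to $V_k^\perp\subset V'^\perp$ and then to $V'\subset V_k$. By Schur's lemma again,
\[
\|\E[\varphi(V_k)\mid V']\|^2=\frac{[N-p]_\mu}{[N-p+d]_\mu}\,\frac{[p-d]_\mu}{[p]_\mu}\le e^{-dy},\qquad y=\frac{\min(|\mu|,p)}{3p}.
\]
To see the inequality, note that $[p-d]_\mu=0$ if $\mu$ has more than $p-d$ parts. Otherwise every factor $1-d/(p-i+2j-1)$ of the second ratio lies in $(0,1]$. At least $\min(|\mu|,p)$ of these factors have $j\le p$, and so are at most $1-d/(3p)$.

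Now $d$ is a sum of independent Bernoulli variables with total mean $p\delta_{kl}$, and $y\le1/3$. Hence
\[
k_\mu\le\exp\{-p\delta(1-e^{-y})\}\le\exp\{-\delta\min(|\mu|,p)/4\}.
\]
With \eqref{casimir}, this proves the upper bound.

For the lower bound, note that the mean degree $\sum_{\mathbf n}|\mathbf n|w_{\mathbf n}$ equals the Gaussian Dirichlet form $\E|\nabla_X\varphi|^2$. Write $X_k=OM^{1/2}$, where $M=X_k^TX_k$ is independent of the frame $O$. Then $\nabla_X\varphi=\Gamma M^{-1/2}$, where $\Gamma$ depends only on $O$ and $|\Gamma|^2=\sum_{i<j}(L_{ij}\varphi)^2$. As $\E M^{-1}=I/(N-p-1)$, the mean degree is $2N\lambda_\mu/(N-p-1)$. If every $\rho_j^2=1-\delta$, Jensen's inequality in \eqref{hermite} gives
\[
k_\mu\ge(1-\delta)^{N\lambda_\mu/(N-p-1)}\ge e^{-2C_1\delta\lambda_\mu}.\qedhere
\]
\end{proof}

The last lemma plays the part of Berman's comparison inequality.

\begin{lem}\label{compare}
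Suppose that $\delta_{kl}\ge\delta$ for all $k\ne l$, and that $K_0\eps\le\tau\le\min(\tau_0,\delta/48)$. Let $u$ be Lipschitz and nondecreasing, with values in $[0,1]$ and $u'=0$ outside $\cI$. Then
\[
\Big|\E\prod_{k=1}^m\{1-u(V_k)\}-(1-\E u)^m\Big|\le Cm^2\big\{\Var(T_\tau u)+e^{-cN\tau}\|u'\|^2\big\}.
\]
\end{lem}

\begin{proof}
Let $u_s=T_su$ and $M(s)=\E\prod_k\{1-u_s(V_k)\}$. The second derivatives of $\prod_k(1-z_k)$ are bounded by one on $[0,1]^m$. A Taylor expansion about $z_k=\E u$ therefore gives
\[
|M(\tau)-(1-\E u)^m|\le\tfrac12m^2\Var(T_\tau u).
\]

The joint law of $V_1,\dots,V_m$ is invariant under a common rotation $e^{t\Omega_{ij}}$. Differentiating this invariance twice in $t$ and summing over $i<j$ gives
\[
M'(s)=-\frac1{2N}\sum_{k\ne l}\E\Big[\Gamma_{kl}\prod_{r\ne k,l}\{1-u_s(V_r)\}\Big],\qquad\Gamma_{kl}=\sum_{i<j}L_{ij}u_s(V_k)\,L_{ij}u_s(V_l).
\]
Write $\Psi=\Psi_s[u']$. By \eqref{grad},
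\[
\Gamma_{kl}=4\tr\{\Psi(V_k)\Psi(V_l)\}-4\tr\{\Psi(V_k)U\Psi(V_l)U\}.
\]
Both traces are nonnegative, because $\Psi$ takes positive semidefinite values. Since $\cK\ge0$, the Cauchy--Schwarz inequality gives $\ip\Psi{\cK(U\Psi U)}\le\ip\Psi{\cK\Psi}$. By Lemma \ref{noise},
\[
\E|\Gamma_{kl}|\le8\ip\Psi{\cK\Psi}\le8\|\Psi_{2\tau}[u']\|^2+8e^{-cN\tau}\|u'\|^2 .
\]
Integrate the resulting bound on $|M'(s)|$ over $[0,\tau]$ and apply \eqref{Vb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $t=2c_\alpha-1$ and $q=\bar F(t)$. Then $q\le\alpha$ and $\alpha\le mq\le-\log(1-\alpha)$. In particular $-\log q\ge2c_2\log m$, where $c_2>0$ depends only on $\alpha$. Set
\[
\eps=K_1\Big(\frac{\log m}N\Big)^{1/3},\qquad\tau=\delta\min(\tau_0,1/48),\qquad\gamma=\frac\eps\tau .
\]
By Lemma \ref{oneroot}(a) and (b), we can fix $K_1\ge2$ so large that
\begin{equation}\label{location}
|t-x_+|\le\frac{\eps^2}4,\qquad\Pb\Big(|\xi-x_+|\le\frac{\eps^2}2\Big)\ge\frac12,\qquad-\log\bar F(x_+-\eps^2)\le\frac{c_2}2\log m .
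\end{equation}
Note that $\gamma$ is of the same order as $\Lambda^{1/3}$.

Until the last step we assume that $\gamma\le\gamma_0$, where $\gamma_0$ is a small constant that is chosen last. Part (i) is trivial otherwise. We have $\gamma\ge\eps\ge N^{-1/3}$, $N\eps^2\tau=K_1^3(\log m)/\gamma$ and $N\tau\ge\max(\log m,N^{2/3})/\gamma$. So for any fixed $c',C'>0$ and small enough $\gamma_0$,
\begin{equation}\label{negligible}
e^{-c'N\eps^2\tau}\le(\gamma/m)^{C'},\qquad e^{-c'N\tau}\le(mN)^{-C'} .
\end{equation}
We use \eqref{negligible} without further comment to discard the exponential error terms. Lemma \ref{oneroot}(c) gives
\begin{equation}\label{density}
\bar F(s)\le qe^{C_0N\eps|s-t|},\qquad f(s)\le C_0N\eps\,q\,e^{C_0N\eps|s-t|}\qquad(s\in\cI).
\end{equation}

\medskip\noindent\emph{Step 1: the upper bound.}
Let $\nu=c_3N\tau$, where $c_3\leq1$ is a small constant, and put
\[
\beta(s)=\exp\big\{-\nu\min(|s-t|,\eps^2/2)\big\}.
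\]
For small $\gamma_0$ we have $\nu\ge2C_0N\eps$ and $1/\nu\le\eps^2/2$. Then \eqref{density} gives $\E\beta\le C\gamma q$. Since $|\beta'|\le\nu\beta$, inequalities \eqref{Va} and \eqref{mono} give
\[
\Var(T_\tau\beta)\le Cc_3^2\big(\|T_\tau\beta\|^2+e^{-N\eps^2\tau}\big),
\]
with $C$ independent of $c_3$. Choose $c_3$ so that $Cc_3^2\le1/2$. It follows that $\|T_\tau\beta\|\le C\gamma q$.

By a \emph{ramp} on $[s_1,s_2]$ we mean the continuous function that equals $0$ to the left of this interval, equals $1$ to its right, and is linear on it. Let $u_0$ be the ramp on $[t-1/\nu,t+1/\nu]$. Then $0\le u_0'\le2\nu\beta$, so \eqref{Va} gives $\Var(T_\tau u_0)\le C\gamma^2q^2$. If $u$ takes values in $[0,1]$ and agrees with $u_0$ outside this interval, then $|u-u_0|\le e\beta$. For every such $u$, therefore,
\begin{equation}\label{sharpvar}
\Var(T_\tau u)\le C\gamma^2q^2 .
\end{equation}

The ramps on $[t-N^{-2},t]$ and $[t,t+N^{-2}]$ bound $1_{\{\xi>t\}}$ from above and below. Each satisfies \eqref{sharpvar} and $\|u'\|\le N^2$. By \eqref{density}, each also satisfies $m|\E u-q|\le C\eps/N\le C\gamma^2$. Lemma \ref{compare} now gives
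\[
\big|\Pb(\max_k\theta_k\le c_\alpha)-(1-\alpha)\big|\le C\gamma^2 .
\]
Next apply Lemma \ref{noise} to $1_{\{\xi>t\}}-q$, and use \eqref{sharpvar} with $u=1_{\{\xi>t\}}$. This gives
\[
0\le\Pb(\theta_k>c_\alpha,\ \theta_l>c_\alpha)-q^2\le C\gamma^2q^2 ,
\]
and (i) is proved.

\medskip\noindent\emph{Step 2: a variance lower bound for the example.}
Let $\rho=\sqrt{1-\delta}$. Realize the array in (ii) as $X_k=\sqrt\rho\,X_0+\sqrt{1-\rho}\,X_k^*$, with independent standard Gaussian matrices $X_0,X_1^*,\dots,X_m^*$. Put $Q\varphi=\E[\varphi(V_1)\mid X_0]$, so that $\E(Q\varphi)^2=\ip\varphi{\cK\varphi}$. Assume that $\delta\le\delta_0:=\min(1/2,\tau_0/C_1)$. Lemma \ref{noise} gives
\begin{equation}\label{sandwich}
\Var(T_{C_1\delta}\varphi)\le\Var(Q\varphi)\le\Var(T_\tau\varphi)+e^{-cN\tau}\|\varphi\|^2 .
\end{equation}
Let $u$ be the ramp on $[t',t]$, where $t'=t-\gamma^3/(N\eps)$, and put $\zeta=mQu$ and $\zeta_0=\E\zeta$. By \eqref{density}, $\zeta_0\le mq+C\gamma^3$. The faces are independent given $X_0$, and $u\ge1_{\{\xi>t\}}$. Hence
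\begin{equation}\label{mixture}
\Pb(\max_k\theta_k\le c_\alpha)\ge\E(1-\zeta/m)^m,\qquad(1-\zeta_0/m)^m\ge1-\alpha-C\gamma^3 .
\end{equation}

On $[t',t]$ we have $-\log\bar F\ge c_2\log m$. By \eqref{location}, the function $-\log\bar F$ has thus increased by at least $(c_2/2)\log m$ over a distance of at most $2\eps^2$. The change of variable in Lemma \ref{oneroot}(d) has derivative bounded above and below on $\cI$, so convexity gives
\[
f/\bar F\ge c(\log m)/\eps^2\ge cN\eps\quad\text{on }[t',t].
\]
Thus $\E u'\ge cN\eps q$, while $\|u'\|\le N\eps\gamma^{-3}$. By \eqref{sandwich} and \eqref{Vc} at time $C_1\delta$,
\begin{equation}\label{varlow}
\Var(\zeta)\ge c\gamma^2 .
\end{equation}

\medskip\noindent\emph{Step 3: this variance is not due to rare large values.}
We construct a majorant of $mu$ whose first order fluctuation vanishes. Let $\cI'=[x_+-\eps^2/2,x_++\eps^2/2]$. Choose a smooth $\chi$ with $\chi(s)=s$ on $\cI'$, $0\le\chi'\le1$, $\chi'=0$ outside $\cI$, and $|\chi''|\le C\eps^{-2}\le CN\eps$. Define
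\[
g_+=\big\{1+e^{-2C_0N\eps(\chi-t)}\big\}^{-1},\qquad g_-=e^{-N\eps(\chi-x_+)} .
\]
Both are positive, and they satisfy $|g_\pm'|\le CN\eps g_\pm$ and $|g_\pm''|\le C(N\eps)^2g_\pm$.

The function $g_+$ is nondecreasing and $g_+\ge cu$. By \eqref{location} and \eqref{density},
\[
q/2\le\E g_+\le2q+e^{-C_0N\eps^3/2}\le Cq .
\]
The function $g_-$ is nonincreasing and lies between $e^{-N\eps^3}$ and $e^{N\eps^3}$. By \eqref{location}, $\E[g_-;\cI']$ is at least $e^{-N\eps^3}/2$. It is also at least the contribution to $\E g_-$ from the right of $\cI'$. By Lemma \ref{oneroot}(b), the contribution from the left of $\cI'$ is at most $C\exp\{N\eps^3-c(N\eps^3)^2\}\le C'e^{-N\eps^3}$. Therefore
\[
-\E g_-'\ge N\eps\,\E[g_-;\cI']\ge cN\eps\,\E g_- .
\]
We can thus choose $\vartheta\in[0,C]$ so that
\[
w=\frac{g_+}{\E g_+}+\vartheta\,\frac{g_-}{\E g_-}\qquad\text{satisfies}\qquad\E w'=0 .
\]
This function also satisfies
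\[
mu\le Cw,\qquad\E w\le C,\qquad w\le m^C,\qquad|w'|\le CN\eps w,\qquad|w''|\le C(N\eps)^2w .
\]

We apply \eqref{Va} three times. Applied to $w$, it gives $\Var(T_\tau w)\le C\gamma^2(\|T_\tau w\|^2+1)$, and hence $\|T_\tau w\|\le C$. Applied to $w'$, it gives
\[
\|T_\tau w'\|^2=\Var(T_\tau w')\le C\gamma^2(N\eps)^2 .
\]
Applied to $w$ once more, it now gives $\Var(T_\tau w)\le C\gamma^4$. By \eqref{sandwich}, $\Var(Qw)\le C\gamma^4$.

Since $0\le\zeta\le C\,Qw$, we have the pointwise bound
\[
(\zeta-\zeta_0)^2\le C\min\{(\zeta-\zeta_0)^2,1\}+C(Qw-\E w)^2 .
\]
Taking expectations and using \eqref{varlow}, we obtain
\begin{equation}\label{truncated}
\E\min\{(\zeta-\zeta_0)^2,1\}\ge c\gamma^2-C\gamma^4 .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
The function $\psi(z)=(1-z/m)^m$ is convex on $[0,m]$. Since $\zeta_0\le C$ and $\zeta_0/m\le(1+\alpha)/2$, we have $\psi''\ge c$ on $[0,\zeta_0+(1-\alpha)/2]$. Hence, for all $z\in[0,m]$,
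\[
\psi(z)\ge\psi(\zeta_0)+\psi'(\zeta_0)(z-\zeta_0)+c\min\{(z-\zeta_0)^2,1\}.
\]
With \eqref{mixture} and \eqref{truncated}, this gives
\[
\Pb(\max_k\theta_k\le c_\alpha)\ge1-\alpha+c\gamma^2-C\gamma^3 ,
\]
which proves (ii) for $\gamma\le\gamma_0$.

Finally, suppose that $\gamma>\gamma_0$. Let $\delta'>\delta$ be the separation at which $\gamma$ would equal $\gamma_0$. It satisfies $\delta'\le\delta_0$ if $(\log m)/p$ is small enough. Put $\rho'=\sqrt{1-\delta'}$, and write $\sqrt\rho\,X_0=\sqrt{\rho'}X_0'+\sqrt{\rho-\rho'}X_0''$ with independent standard Gaussian $X_0',X_0''$. By Jensen's inequality,
\[
\E\,\Pb(\theta_1\le c_\alpha\mid X_0)^m\ge\E\,\Pb(\theta_1\le c_\alpha\mid X_0')^m .
\]
The two sides are the acceptance probabilities at separations $\delta$ and $\delta'$. The right side is at least $1-\alpha+c\gamma_0^2$ by the case already treated. This completes the proof.
\end{proof}

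\subsection{Validity of the approximate $\alpha$ level test}

Now let $p\to\infty$, with $m=m_p\ge2$ and $\delta=\delta_p\in(0,1]$.

\begin{cor}\label{iff}
Assume \eqref{regime}. If $p\delta^3/\log m\to\infty$, then
\begin{equation}\label{kolmogorov}
\sup_x\Big|\Pb\big(\max_{k\le m}\theta_k\le x\big)-\Pb(\theta_1\le x)^m\Big|\to0
\end{equation}
for every sequence of Gaussian arrays with $\min_{k\ne l}\delta_{kl}\ge\delta$. If $\log m=o(p)$ and $p\delta^3/\log m\not\to\infty$, then \eqref{kolmogorov} fails for the arrays of Theorem \ref{main}(ii).
\end{cor}

\begin{proof}
For the first claim, apply Theorem \ref{main}(i) on a fine finite grid of levels $\alpha$ and use monotonicity in $x$. For the second, pass to a subsequence on which $\Lambda$ is bounded below. Along it $\delta\to0$, so Theorem \ref{main}(ii) applies.
\end{proof}

Consider the setting of \citet[Theorem 1]{CNW}. There $m\to\infty$ with $m=O(p^{2/3})$, and Theorem 1 of \citet{Johnstone} is invoked. Accordingly, let $p$ be even and let $p/N$ and $n_2/N$ converge, subject to \eqref{regime}. Let $\mu_p,\sigma_p$ be Johnstone's centering and scaling constants and $F_1$ the Tracy--Widom distribution function. Put $b_m=F_1^{-1}(1-1/m)$ and $a_m=1/\{mF_1'(b_m)\}$. For independent faces their theorem states that
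\[
\frac{\max_k\operatorname{logit}\theta_k-\mu_p-\sigma_pb_m}{\sigma_pa_m}\ \Longrightarrow\ \text{Gumbel}(0,1).
\]
By Corollary \ref{iff}, this limit holds for all Gaussian arrays with separation at least $\delta_p$ if and only if
\[
\delta_p\,(p/\log m)^{1/3}\to\infty .
\]
Under that condition their approximate $\alpha$ level test needs no modification.

\section{Examples}\label{examples}

\subsection{Equality of Covariance Matrices}

Suppose that $p$ variables are recorded on $m$ occasions for two independent Gaussian samples, of sizes $n_1+1$ and $n_2+1$ satisfying \eqref{regime}. The two covariance matrices are compared on each occasion. If the populations have the same joint covariance $\Sigma$, removing the sample means gives the model of Section \ref{setup}. This null hypothesis includes equality of the cross-covariances between occasions.

For a separable covariance $\Sigma_{kl}=\rho_{kl}\Sigma_0$ with $\rho_{kk}=1$, we have $\delta_{kl}=1-\rho_{kl}^2$. If $\max_{k\ne l}|\rho_{kl}|$ stays away from one, the critical value for independent occasions is asymptotically exact whenever $\log m=o(p)$. If instead $\rho_{kl}=1-K(\log m/p)^{1/3}$ for all $k\ne l$, with $K>0$ fixed and $\log m=o(p)$, the size stays bounded away from $\alpha$. This happens however large $K$ is.

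\subsection{MANOVA}

Take $r$ groups of $n$ subjects, with Gaussian errors that have a common covariance. Equality of the group means is tested on each of $m$ sets of $p$ variables. Under the global null hypothesis, one orthogonal transformation of the subjects gives our model with $n_1=r(n-1)$ and $n_2=r-1$. Assume again that \eqref{regime} holds.

The sets may overlap. Suppose that they are drawn from a pool of independent variables, and that any two sets share at most $p-d$ of them. Then $\delta_{kl}\ge d/p$, and the error in the size is at most
\[
C\,\frac{p^{4/3}(\log m)^{2/3}}{d^2}.
\]
So the sets may have a fraction $1-o(1)$ of their variables in common, provided that $d\gg p^{2/3}(\log m)^{1/3}$.

\section{Discussion}

For Gaussian arrays satisfying \eqref{regime} with $\log m=o(p)$, the independence assumption in the test of multiple largest roots can be replaced by the pairwise condition $p\delta^3\gg\log m$. No weaker condition on the minimal separation will do. For small $\delta$, the worst-case error is of the order \eqref{order}.

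Several questions remain. We do not identify the leading constant in \eqref{order}, and the lower bound is proved only when $\delta$ and $(\log m)/p$ are below a constant. The extremal example makes the test conservative. We have not determined whether some other dependence can make it liberal by the same order. Finally, rotation invariance is essential to our proof, so non-Gaussian arrays would require a further comparison argument.

\end{document}
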